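\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Stability Thresholds of $\alpha$-SVRG under Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced gradient methods are commonly run with a fixed period $m$ and with the most recent iterate as the snapshot, whereas their best guarantees require an averaged or randomized snapshot. For the common form of SVRG, and for its generalization $\alpha$-SVRG, the available analyses are quadratic in the condition number $\kappa$. We determine how large the learning rate of this recursion can be. For possibly non-convex losses with a strongly convex average, we find the stability threshold and the steady-state error up to absolute constants for every $\alpha\in[0,1]$, in the usual regime where an epoch is no longer than the contraction time. For SVRG on $N$ samples, this lowers the leading factor of the complexity from $N+\kappa^2$ to $N+\sqrt N\kappa$. For convex $L$-smooth losses, we prove convergence at learning rates of order $1/(L\ln m)$. We then show that the logarithm cannot be removed: for every $\alpha>0$ and $\gamma<1$, the worst-case error at learning rate $1/(L\ln^\gamma m)$ grows exponentially once $m$ is large. In particular, SVRG with last-iterate snapshots admits no universal learning rate $c/L$.
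\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_N$ be data samples and $Q$ a loss. Our goal is to compute
\begin{align}
w^o=\arg\min_{w\in\R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ(w;x_n),
\end{align}
when the risk $J$ is strongly convex. The $\alpha$-SVRG recursion of Yin et al.~\cite{yin} is
\begin{align}\label{eq:alg}
\w_i=\w_{i-1}-\mu\Big(\nabla Q(\w_{i-1};\x_i)-\alpha\nabla Q(\bar\w_{i-1};\x_i)+\alpha\nabla J(\bar\w_{i-1})\Big).
\end{align}
Here the $\x_i$ are independent uniform draws from the data, $\alpha\in[0,1]$, and the snapshot is $\bar\w_i=\w_{km}$ for $km\le i<(k+1)m$. The case $\alpha=0$ is SGD. The case $\alpha=1$ is ``Option~I'' of SVRG~\cite{jz}.

The familiar guarantees for SVRG do not apply to \eqref{eq:alg}. For convex losses, the complexity $O((N+\kappa)\ln(1/\epsilon))$ is proved for a snapshot that is drawn at random~\cite{jz}, averaged~\cite{xz,sebbouh}, or refreshed at random times~\cite{kovalev}. For non-convex losses, the complexity $O((N+\sqrt N\kappa)\ln(1/\epsilon))$ is proved for epochs of random length~\cite{katx}. For Option~I, the bounds of~\cite{tan,hu} scale as $N+\kappa^2$ even when the losses are convex, and mini-batches of size $N^{2/3}$ lead to $N+N^{2/3}\kappa$~\cite{lili}. Xiao, Park and Vlaski~\cite{xpv} analyzed \eqref{eq:alg} for general $\alpha$, again with a dependence on $\kappa^2$.

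The difficulty is that the noise in one epoch is set by the last iterate of the previous one. Upper bounds for the last iterate of SGD carry logarithmic factors~\cite{sz,attia,garrigos,sk}. A logarithm is known to be necessary for non-smooth problems~\cite{harvey}. It is also necessary for smooth problems if the law of the noise may change with time, by a result of Grimmer and Shen that is presented and extended in~\cite{cr}. These lower bounds do not cover independent draws from a fixed family of smooth convex losses. In that model, the necessity of logarithms is posed as an open question even for SGD~\cite{sk}.

In this work we prove three results about \eqref{eq:alg} itself. Theorem~\ref{th:main} improves the main theorem of~\cite{xpv} to a form that is sharp up to constants, and attains the complexity of~\cite{katx} without changing the algorithm. Theorem~\ref{th:convex} gives a nearly linear dependence on $\kappa$ for convex losses, at the price of a factor $\ln m$ in the learning rate. Theorem~\ref{th:lower}, which takes most of the work, shows that no smaller power of $\ln m$ suffices.

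\section{Preliminaries}
This section collects the assumptions, the benchmark from~\cite{xpv}, and two standard tools. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\tilde\w_i=w^o-\w_i$ and $\sigma^2=\frac1N\sum_n\|\nabla Q(w^o;x_n)\|^2$.

\subsection{Regularity Conditions}
\begin{assumption}[Smooth losses]\label{as:lip}
Each $Q(\cdot;x_n)$ is $\delta_n$-smooth, and $\delta^2=\frac1N\sum_n\delta_n^2$.
\end{assumption}
\begin{assumption}[Strongly convex risk]\label{as:sc}
The function $J-\frac\nu2\|\cdot\|^2$ is convex, where $\nu>0$.
\end{assumption}
These two conditions are in force throughout. The next one is used only where stated.
\begin{assumption}[Convex losses]\label{as:cvx}
Each $Q(\cdot;x_n)$ is convex and $L$-smooth.
\end{assumption}

\subsection{Known Convergence Rate and Iteration Complexity}
\begin{theorem}[Convergence of $\alpha$-SVRG~\cite{xpv}]\label{th:old}
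If $\mu<\min\{\frac{\nu}{(2\alpha+7)\delta^2},\frac1{m\nu}\}$ and $m>16\alpha\delta^2/\nu^2$, then
\begin{align*}
\E\|\tilde\w_{km}\|^2\le\Big((1-\mu\nu)^m+\frac{8\alpha\mu\delta^2}\nu\Big)^k\|\tilde w_0\|^2+\frac{3(1-\alpha)\mu\sigma^2}{\nu-8\alpha\mu\delta^2}.
\end{align*}
\end{theorem}
Let $i^o=\min\{i:\E\|\tilde\w_i\|^2\le\epsilon\}$ be the iteration complexity. Up to a logarithm, the best bound on $i^o$ that Theorem~\ref{th:old} provides is of order $m+\delta^2/\nu^2+(1-\alpha)\sigma^2/(\nu^2\epsilon)$.

\subsection{Two Tools}
Let $F$ be $\nu$-strongly convex and $(1/\mu)$-smooth. It is classical that the map $T=\mathrm{id}-\mu\nabla F$ is nonexpansive, does not increase $F$, and satisfies
\begin{align}\label{eq:gd}
\|Tw-z\|^2\le(1-\mu\nu)\|w-z\|^2-2\mu\big(F(Tw)-F(z)\big)\quad\text{for all }w,z.
\end{align}
We also use the interpolation theorem of~\cite{thg}. Given finitely many triples $(w_i,g_i,F_i)$, there is a convex $L$-smooth function with value $F_i$ and gradient $g_i$ at each $w_i$ if and only if
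\begin{align}\label{eq:thg}
F_j-F_i-\langle g_i,w_j-w_i\rangle\ge\frac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j.
\end{align}

\section{Convergence and Instability of $\alpha$-SVRG}
We state the results here and prove them in Sec.~\ref{sec:proofs}. The starting point is a pair of noise bounds, which adapt those of~\cite{reddi} and~\cite{jz} to general $\alpha$.

\begin{lemma}[Gradient noise]\label{le:noise}
Let $V$ be the variance of the search direction in \eqref{eq:alg} at the model $w$ with snapshot $\bar w$. Then
\begin{align}\label{eq:n1}
V\le3\delta^2\|w-\bar w\|^2+3(1-\alpha)^2\big(\delta^2\|w-w^o\|^2+\sigma^2\big).
\end{align}
Under Assumption~\ref{as:cvx}, we also have
\begin{align}\label{eq:n2}
V\le6L\big(J(w)-J(w^o)\big)+6L\big(J(\bar w)-J(w^o)\big)+3(1-\alpha)^2\sigma^2.
\end{align}
\end{lemma}

\begin{theorem}[Convergence for general losses]\label{th:main}
Let $m\ge1$, $\alpha\in[0,1]$ and
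\begin{align}\label{eq:mu}
\mu\le\min\Big\{\frac1{m\nu},\ \frac1{13\delta\sqrt m},\ \frac{\nu}{30(1-\alpha)^2\delta^2}\Big\}.
\end{align}
Then, for all $k\ge0$,
\begin{align}
\E\|\tilde\w_{km}\|^2\le2\Big(1+\frac{\mu\nu m}2\Big)^{-k}\|\tilde w_0\|^2+\frac{28(1-\alpha)^2\mu\sigma^2}\nu.
\end{align}
\end{theorem}
If $\mu$ is admissible in Theorem~\ref{th:old}, then $\mu/5$ satisfies \eqref{eq:mu}. In addition, the lower bound on $m$ has disappeared, the learning rate may greatly exceed $\nu/\delta^2$, and the steady-state error is quadratic in $1-\alpha$. Only the constants in the last two constraints and in the steady-state error can be improved.

\begin{proposition}[Sharpness]\label{pr:sharp}
There is an absolute constant $C$ with the following property. Suppose that $\delta\ge2\nu$ and
\begin{align*}
C\min\Big\{\frac1{\delta\sqrt m},\frac\nu{(1-\alpha)^2\delta^2}\Big\}\le\mu\le\frac1{m\nu}.
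\end{align*}
Then $\E\|\tilde\w_{km}\|^2\to\infty$ for some problem with $M=1$ and $N=2$. Moreover, for every $\mu\le1/\nu$, some such problem has steady-state error at least $(1-\alpha)^2\mu\sigma^2/(2\nu)$.
\end{proposition}

Convex losses allow much larger learning rates.
\begin{theorem}[Convergence for convex losses]\label{th:convex}
Under Assumption~\ref{as:cvx}, let $m\ge1$, $\alpha\in[0,1]$ and $\mu\le\min\{\frac1{m\nu},\frac1{72L\ln(em)}\}$. Then, for all $k\ge0$,
\begin{align}
\E\|\tilde\w_{km}\|^2\le(1+20\mu^2L^2m)\Big(1+\frac{\mu\nu m}2\Big)^{-k}\|\tilde w_0\|^2+\frac{25(1-\alpha)^2\mu\sigma^2}\nu.
\end{align}
\end{theorem}

\begin{theorem}[The logarithm is necessary]\label{th:lower}
Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. There is an $m_0$ such that the following holds whenever $m\ge m_0$ and $(\ln m)^{-\gamma}\le\mu L\le1$. For every $k\ge1$, there are a problem satisfying Assumptions~\ref{as:lip}--\ref{as:cvx}, with $\nu=1/(\mu m^2)$ and $\sigma=0$, and a point $w_0\ne w^o$ such that
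\begin{align}
\E\|\tilde\w_{km}\|^2\ge2^k\|\tilde w_0\|^2.
\end{align}
\end{theorem}
In Theorem~\ref{th:lower}, the sizes $N$ and $M$ grow with $k$, while $\mu$, $m$, $L$ and $\nu$ stay fixed. The theorem therefore excludes every convergence bound that is uniform in $N$ and $M$, as Theorems~\ref{th:old}--\ref{th:convex} and the bounds of~\cite{jz,tan,hu} are.

\begin{corollary}[Iteration complexity]\label{co:ic}
Let $m\ge1$ and $0<\epsilon\le\|\tilde w_0\|^2$. For a suitable $\mu$,
\begin{align}\label{eq:ic1}
i^o=O\bigg(\Big[m+\frac{\sqrt m\,\delta}\nu+(1-\alpha)^2\Big(\frac{\delta^2}{\nu^2}+\frac{\sigma^2}{\nu^2\epsilon}\Big)\Big]\ln\frac{4\|\tilde w_0\|^2}\epsilon\bigg).
\end{align}
Under Assumption~\ref{as:cvx}, for a suitable $\mu$,
\begin{align}\label{eq:ic2}
i^o=O\bigg(\Big[m+\frac L\nu\ln(em)+\frac{(1-\alpha)^2\sigma^2}{\nu^2\epsilon}\Big]\ln\frac{4m\|\tilde w_0\|^2}\epsilon\bigg).
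\end{align}
\end{corollary}

\subsection{Take-Away}
With $m=N$, an iteration costs at most three gradient evaluations on average. For $\alpha=1$, the brackets in \eqref{eq:ic1} and \eqref{eq:ic2} then become $N+\sqrt N\delta/\nu$ and $N+(L/\nu)\ln(eN)$.

The coefficient $\alpha$ has opposite effects on stability in the two settings. For non-convex losses, raising $\alpha$ enlarges the stable range of learning rates, even when $\sigma=0$. For convex losses, SGD is stable for all $\mu\le1/L$, and it converges linearly on the problems of Theorem~\ref{th:lower}. Any fixed $\alpha>0$ lowers the worst-case threshold for $\mu L$ to $(\ln m)^{-1+o(1)}$. Since randomized and averaged snapshots tolerate $\mu=c/L$~\cite{jz,xz,sebbouh}, their advantage is a property of the algorithms and not only of their proofs.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{le:noise}}
Let $g$, $\bar g$ and $g^o$ be the gradients of the sampled loss at $w$, $\bar w$ and $w^o$. Then $V\le\E\|g-\alpha\bar g\|^2$, and
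\begin{align*}
g-\alpha\bar g=\alpha(g-\bar g)+(1-\alpha)(g-g^o)+(1-\alpha)g^o=(g-g^o)-\alpha(\bar g-g^o)+(1-\alpha)g^o.
\end{align*}
The first decomposition gives \eqref{eq:n1}. The second gives \eqref{eq:n2}, because averaging \eqref{eq:thg} over the losses yields $\E\|g-g^o\|^2\le2L(J(w)-J(w^o))$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Fix an epoch and put $\vv_t=\w_{km+t}$ for $0\le t\le m$. Let $d_t=\E\|\vv_t-w^o\|^2$ and $\phi_t=\E J(\vv_t)-J(w^o)$, and let $V_t$ be the expected variance of the direction used at $\vv_t$. Define
\begin{align*}
a=\mu\nu m\le1,\quad D=\mu\nu\sum_{t=0}^{m-1}d_t,\quad F=\mu\sum_{t=1}^m\phi_t,\quad U=\mu^2\sum_{t=0}^{m-1}V_t,\quad Z=\mu^2m(1-\alpha)^2\sigma^2.
\end{align*}
The risk is $(1/\mu)$-smooth. With $T=\mathrm{id}-\mu\nabla J$, the difference $\vv_{t+1}-T\vv_t$ is conditionally centered, so $\E J(\vv_{t+1})\le\E J(T\vv_t)+\mu V_t/2$. Hence \eqref{eq:gd} gives, for any $z$ determined by time $t$,
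\begin{align}\label{eq:step}
\E\|\vv_{t+1}-z\|^2\le(1-\mu\nu)\E\|\vv_t-z\|^2-2\mu\E\big[J(\vv_{t+1})-J(z)\big]+2\mu^2V_t.
\end{align}
Since $T$ is nonexpansive and fixes $w^o$, we also have
\begin{align}\label{eq:track}
\E\|\vv_t-T^{t-j}\vv_j\|^2\le U\quad(j\le t),\qquad d_m\le d_t+U.
\end{align}
Summing \eqref{eq:step} with $z=w^o$ gives $d_m+D+2F\le d_0+2U$, while \eqref{eq:track} gives $ad_m\le D+U$. Therefore
\begin{align}\label{eq:epoch}
(1+a/2)d_m+D/2+2F\le d_0+\tfrac52U.
\end{align}

We measure the quality of a snapshot by how far gradient descent moves it within one epoch:
\begin{align*}
\Delta(w)=\max_{0\le t\le m}\|T^tw-w\|,\qquad S_t=\E\Delta(\vv_t)^2.
\end{align*}
By nonexpansiveness, $\Delta$ is $2$-Lipschitz and $\Delta(Tw)\le\Delta(w)$. Summing \eqref{eq:gd} along $T^tw$ with $z=w$ shows that $\Delta(w)^2\le2\mu m(J(w)-J(w^o))$. From $\Delta(\vv_m)\le\Delta(\vv_t)+2\|\vv_m-T^{m-t}\vv_t\|$ we thus get $S_m\le4\mu m\phi_t+8U$. Averaging over $1\le t\le m$ gives
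\begin{align}\label{eq:S}
S_m\le4F+8U.
\end{align}
By \eqref{eq:track}, $\E\|\vv_t-\vv_0\|^2\le2S_0+2U$. Hence \eqref{eq:n1} and \eqref{eq:mu} give $U\le\frac6{169}(S_0+U)+\frac D{10}+3Z$, which implies $\frac92U\le\frac{S_0}6+\frac D2+14Z$. Adding one quarter of \eqref{eq:S} to \eqref{eq:epoch} and using $a\le1$, we obtain
\begin{align*}
(1+a/2)(d_m+S_m/6)\le d_0+S_0/6+14Z.
\end{align*}
The theorem follows by iterating over epochs, since $\Delta(w_0)\le2\|\tilde w_0\|$. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}
Take the two losses $(\lambda\pm\delta/2)w^2/2$, where $\nu\le\lambda\le\delta/2$ and $a=\mu\lambda m\le1$. Within an epoch,
\begin{align*}
\vv_{t+1}=(1-\mu\lambda)\vv_t\mp\tfrac{\mu\delta}2(\vv_t-\alpha\vv_0),
\end{align*}
and $\E[\vv_t\,|\,\vv_0]=r_t\vv_0$ with $r_t=(1-\mu\lambda)^t$. For $t<m$ we have $r_t\ge1/e$. By Jensen's inequality, each epoch multiplies the mean-square error by at least
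\begin{align*}
1-2a+\frac{\mu^2\delta^2}{4e^2}\sum_{t<m}(r_t-\alpha)^2.
\end{align*}
Consecutive $r_t$ differ by between $\mu\lambda/e$ and $\mu\lambda$. Their empirical variance is thus at least $(\mu\lambda/e)^2(m^2-1)/12$, and their mean is within $\mu\lambda(m-1)/2$ of $1$. So the sum is at least $cm(1-\alpha)^2$ for an absolute $c>0$, and also at least $cma^2$ if $m\ge2$.

The choice $\lambda=\nu$ now gives divergence when $\mu\ge C\nu/((1-\alpha)^2\delta^2)$. When $\mu\ge C/(\delta\sqrt m)$, choose $\lambda=1/(\mu m)$ if $m\ge2$, and take both losses equal to $\delta w^2/2$ if $m=1$. Finally, the losses $\nu w^2/2\pm\sigma w$ have steady-state error exactly $(1-\alpha)^2\mu\sigma^2/(\nu(2-\mu\nu))$. \qed

\subsection{Proof of Theorem~\ref{th:convex}}
Inequalities \eqref{eq:step}--\eqref{eq:epoch} remain valid, with $a=\mu\nu m$. We now put $S_t=\mu m\phi_t$ and bound $S_m$ by the suffix-averaging argument of~\cite{sz}. Related uses for smooth losses appear in~\cite{attia,garrigos,sk}.

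Summing \eqref{eq:step} with $z=\vv_j$ gives $\sum_{i=j+1}^t(\phi_i-\phi_j)\le\mu\sum_{i=j}^{t-1}V_i$. Let $\bar\phi_l$ be the mean of $\phi_{t-l+1},\dots,\phi_t$. The case $j=t-l$ reads $\bar\phi_l-\bar\phi_{l+1}\le\frac\mu{l(l+1)}\sum_{i=1}^lV_{t-i}$. Summing over $l<t$,
\begin{align*}
\phi_t\le\frac1t\sum_{i=1}^t\phi_i+\mu\sum_{i=1}^{t-1}\frac{V_{t-i}}i.
\end{align*}
Put $\ell=\ln(em)$ and $P=\max_{1\le t\le m}\mu t\phi_t$. Insert \eqref{eq:n2} and use $\sum_{0<i<t}\frac t{i(t-i)}\le2\ell$ to find
$P\le F+12\mu L\ell P+6\mu L\ell S_0+3\ell Z$. Since $\mu L\ell\le1/72$,
\begin{align}\label{eq:S2}
S_m\le P\le2F+S_0/6+6\ell Z.
\end{align}
Inequality \eqref{eq:n2} also gives $U\le12\mu LS_0+6\mu LF+3Z$. Add $60\mu L$ times \eqref{eq:S2} to \eqref{eq:epoch}. As $135\mu L\le2$, the terms in $F$ can be dropped, leaving
\begin{align*}
(1+a/2)(d_m+40\mu LS_m)\le d_0+40\mu LS_0+\tfrac{25}2Z.
\end{align*}
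Iterate over epochs and use $J(w_0)-J(w^o)\le\frac L2\|\tilde w_0\|^2$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Multiplying the losses by $\mu$, we may assume that $\mu=1$, $(\ln m)^{-\gamma}\le L\le1$ and $\nu=m^{-2}$. Throughout, $m$ is sufficiently large, and the constants $c,C>0$ depend at most on $\alpha$.

The problem will be a chain of blocks, one per epoch. The snapshot of each block creates the noise that drives the next. As in~\cite{harvey}, a block stores noise at logarithmically many time scales, so that its energy peaks exactly when the snapshot is taken. The losses cannot depend on time, so the iterate must keep track of time itself, and must do so compatibly with convexity. Step~1 defines the blocks, Steps~2 and~3 construct them, and Step~4 connects them.

\medskip\noindent\emph{Step 1: Stages.}
For a matrix $X$ with rows $X_n$, write $\|X\|_A^2=\sum_n\langle X_n,AX_n\rangle$.

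\begin{definition}
A \emph{stage} consists of a function $\Phi$ on $\R^{N\times d}$, a vector $\iota\in\R^d$ with $\|\iota\|^2\le2$, a submatrix $Y$ formed by some columns of the argument $X$, and diagonal weights $0<A\le L/4$ on these columns. We require that $\Phi$ be $(L/4)$-smooth and invariant under row permutations, that $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and that $\Phi(X)-\frac14\|Y\|_A^2$ be $\nu$-strongly convex. The \emph{output} is $q(X)=\|Y_+\|_A^2$, where $Y_+$ is the entrywise positive part.
\end{definition}

For an integer $1\le R\le m/2$, an \emph{$R$-input} is a sequence $\beta_t\in[-1/\alpha,1]$ with
\begin{align*}
\beta_t\le0\ \ (t\le0),\qquad\beta_t=1\ \ (R<t\le m),\qquad\beta_t=0\ \ (t\le-m\text{ or }t>m).
\end{align*}
Let $E_n$ be the matrix with $n$th row $\iota$ and all other rows zero. For $N\ge2m$ and distinct indices $n_t$, $-m<t\le m$, the input drives the stage by
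\begin{align}\label{eq:drive}
X_{-m}=0,\qquad X_t=X_{t-1}-\nabla\Phi(X_{t-1})+\beta_tE_{n_t}.
\end{align}
By symmetry, $q(X_t)$ does not depend on the indices. The stage has \emph{gain} $G$ and \emph{width} $R'$ for this input if
\begin{align*}
q(X_t)=0\ \ (t\le0),\qquad q(X_m)\ge G,\qquad q(X_t)\le G/2\ \ (t\ge m+R').
\end{align*}

The simplest stage is the \emph{relay}, with $d=1$, $\iota=1$, $Y=X$, $A=L/4$ and $\Phi=\frac L8\|X\|^2$. Its entries decay by the factor $1-L/4$ per step, and a geometric sum gives $1/4\le q(X_m)\le1$. For every input it therefore has gain $1/4$ and width $\lceil5/L\rceil$. The stage that we construct next has a large gain, but also a large width.

\medskip\noindent\emph{Step 2: A clock.}
For small $\rho>0$, put
\begin{align*}
K=\ln(1/\rho),\qquad B=4\ln K,\qquad r=\rho^8,\qquad u(s)=1+\rho-s.
\end{align*}
For two times $s,s'\le1$ we always write
\begin{align*}
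h=|s-s'|,\qquad y=h/u(\min\{s,s'\}),\qquad H=\min\{h,h^2/r\}.
\end{align*}
Let $\Lambda$ be multiplication by the variable $\lambda$ on $\mathcal H=L^2([2B,B/\rho])$.

\begin{lemma}[Clock]\label{le:clock}
For small $\rho$, there is a smooth nonnegative curve $\tau_c:(-\infty,1]\to\mathcal H$ with the following properties. It vanishes for $s\le1/2$, the function $e^{\Lambda s}\tau_c(s)$ is pointwise nondecreasing in $s$, $\|\tau_c\|\le1/B$, and the $j$th derivative of $\tau_c$ is $O(r^{-j})$ for each fixed $j$. Moreover, $\xi_c(s,v)=e^{-\Lambda v}\tau_c(s-v)$ satisfies $\int_0^\infty\|\xi_c(s,v)\|_\Lambda^2dv\le1$ and, for $s,s'\in[0,1]$,
\begin{align}\label{eq:clock}
2\int_0^\infty\|\xi_c(s,v)-\xi_c(s',v)\|_\Lambda^2\,dv-\|\tau_c(s)-\tau_c(s')\|^2\ge\frac{cy^2}{B^4}-\frac{CH}B.
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=K^{-2}$. We start from the non-smooth curve
\begin{align*}
\tau_0(s)(\lambda)=\lambda^{-(1+\eta)/2}e^{\lambda u(s)-B}\,\mathbf 1\{\lambda u(s)\le B\}.
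\end{align*}
It vanishes for $s\le1/2$, and $e^{\Lambda s}\tau_0(s)$ is nondecreasing. Splitting the integral at $\lambda u=B/2$ gives $\|\tau_0\|^2\le1/B+Ke^{-B}\le1$. With $\xi_0(s,v)=e^{-\Lambda v}\tau_0(s-v)$, define
\begin{align*}
\Gamma(s,s')=2\int_0^\infty\langle\xi_0(s,v),\Lambda\xi_0(s',v)\rangle dv-\langle\tau_0(s),\tau_0(s')\rangle.
\end{align*}
Let $-r\le s'\le s\le1$, $u=u(s)$, $u'=u(s')$ and $g(x)=(B-x)_+e^{2(x-B)}$. The function $\xi_0(s,v)(\lambda)$ equals $\tau_0(s)(\lambda)$ for $v\le B/\lambda-u$ and vanishes afterwards. Hence
\begin{align}\label{eq:Gamma}
\Gamma(s,s')=\int_{2B}^\infty\lambda^{-1-\eta}e^{-\lambda h}g'(\lambda u')\,d\lambda.
\end{align}
The left side of \eqref{eq:clock}, formed with $\tau_0$, is therefore
\begin{align*}
\mathcal D_0=\Gamma(s,s)+\Gamma(s',s')-2\Gamma(s,s')=\int_{2B}^\infty\frac{g'(\lambda u)-g'(\lambda u')+2(1-e^{-\lambda h})g'(\lambda u')}{\lambda^{1+\eta}}\,d\lambda.
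\end{align*}
We have $|g'|\le1$ and $|g''|\le4$, apart from a unit jump of $g'$ at $B$. The numerator is thus at most $6\lambda h+\mathbf 1\{\lambda u\le B<\lambda u'\}$ in absolute value, and extending the integral down to $0$ changes it by at most $CBh$. After substituting $x=\lambda u'$, the extended integral is $(u')^\eta I[g]$, where $(u')^\eta\ge1/2$ and
\begin{align*}
I[g]=\int_0^\infty\frac{g'((1-y)x)-g'(x)+2(1-e^{-xy})g'(x)}{x^{1+\eta}}\,dx.
\end{align*}

Split $g=g_1+g_2$ with a smooth cutoff, so that $g_1\ge0$ vanishes on $[0,B/2]$ and $g_2$ vanishes beyond $B/2+1$. Let $\ell=-\ln(1-y)=\ln(u'/u)$. Since $\ell\le2K$, we have $y\le\ell\le y+8Ky^2$. A change of variable and integration by parts give
\begin{align*}
I[g_1]=\int\frac{g_1(x)}{x^{2+\eta}}\Big\{2\big[1-(1+xy)e^{-xy}\big]+2\eta(1-e^{-xy})-(1+\eta)\big[1-(1-y)^\eta\big]\Big\}dx.
\end{align*}
For $x\ge B/2$, the braces are at least $y^2/3+1.8\eta y-1.1\eta\ell$. Also $I_0=\int g_1x^{-2-\eta}dx\ge cB^{-2}$. For the other part, use $|g_2'|+|g_2''|\le CBe^{-B}$ and $g_2'(x)-g_2'((1-y)x)=\int_{1-y}^1xg_2''(xv)\,dv$. Since $e^{-B}=K^{-4}$, these give $|I[g_2]|\le CB^2e^{-B}\ell\le0.1\eta I_0\ell$. Altogether $I[g]\ge I_0y^2/4$, so
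\begin{align}\label{eq:D0}
\mathcal D_0\ge cB^{-2}y^2-CBh.
\end{align}

We now smooth the curve. Let $\vartheta/r$ have a fixed smooth density supported in $[0,1]$, and put $\tau_c(s)=B^{-1}\E\tau_0(s-\vartheta)$. The claims on support, monotonicity, size and derivatives follow. Furthermore, $\xi_c(s,v)(\lambda)$ is at most $\tau_c(s)(\lambda)$ and vanishes for $v>B/\lambda$. Thus $\int\|\xi_c\|_\Lambda^2dv\le B\|\tau_c\|^2\le1$.

By \eqref{eq:Gamma}, the symmetric kernel $\Gamma$ is Lipschitz. On each side of the diagonal, its first derivatives and its mixed derivative are bounded by $C(B/\rho)^2$. Its distributional mixed derivative is therefore the sum of a density $\Gamma_1(v)$ on the diagonal and a function $\Gamma_2(v,v')$, both bounded by $\rho^{-3}$. Define
\begin{align*}
\mathcal D[\chi]=\int\Gamma_1\chi^2+\iint\Gamma_2(v,v')\chi(v)\chi(v')\,dv\,dv'.
\end{align*}
Then $\mathcal D_0=\mathcal D[\mathbf 1_{[s',s]}]$, and letting $h\to0$ in \eqref{eq:D0} shows that $\Gamma_1\ge-CB$ almost everywhere. The left side of \eqref{eq:clock} equals $B^{-2}\mathcal D[\chi]$ for $\chi(v)=\mathbb P(s'\le v+\vartheta\le s)$. This function satisfies $0\le\chi\le\min\{1,Ch/r\}$ and $\int\chi=h$.

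If $h\le\rho^4$, then $\mathcal D[\chi]\ge-CBH-\rho^{-3}h^2$ and $\rho^{-3}h^2+y^2\le H$. If $h>\rho^4$, then $H=h$, and $\|\chi-\mathbf 1_{[s',s]}\|_1\le2r$ gives $|\mathcal D[\chi]-\mathcal D_0|\le C\rho^{-3}r\le h$. In both cases \eqref{eq:clock} follows.
\end{proof}

\noindent\emph{Step 3: An amplifier.}
\begin{lemma}[Amplifier]\label{le:amp}
There is an absolute $b_0\in(0,1/8)$ with the following property. Fix $b\in(0,b_0]$, let $m$ be large, and put $\rho=m^{-b}$. For every $R$-input with $R\le\rho^8m$, there is a stage with gain $cK/B^6$ and width $\lceil\sqrt\rho\,m\rceil$.
\end{lemma}

\begin{proof}
Write $O_*(x)$ for a quantity bounded by $C\rho^{-C_0}x$ with $C_0$ absolute. We choose $b_0$ so small that each of the finitely many terms $O_*(m^{-1/4})$ below tends to zero. The plan is to prescribe the trajectory up to time $m$ and then interpolate.

\emph{The trajectory.} Let $\mathcal I=\{i\in\mathbb Z:\rho\le2^{-i}\le\sqrt\rho\}$. Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $[1,2]$ and equals $1$ on $[\frac54,\frac74]$. Define $\tau_Y(s)=B^{-3}(\varphi(2^iu(s)))_{i\in\mathcal I}$. At most one coordinate is nonzero at any time, and the curve is $CB^{-3}$-Lipschitz in $\ln u$. Hence
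\begin{align}\label{eq:spike}
\|\tau_Y(s)-\tau_Y(s')\|\le CB^{-3}y.
\end{align}
Let $\Lambda$ act on coordinate $i$ as multiplication by $2^i$, and let $\tau=(\tau_c,\tau_Y)$. Then $1\le\Lambda\le\rho^{-2}$ and $\|\tau\|\le2/B$. Put
\begin{align*}
p=\lceil\sqrt m\rceil,\quad\zeta_l=1-(1-l/p)_+^2,\quad\omega_l=\zeta_{l+1}-\zeta_l,\quad\xi_{t,l}=e^{-\Lambda l/m}\tau\big((t-l)/m\big).
\end{align*}
Rows lie in $\R\times\R\times(\mathcal H\times\R^{\mathcal I})$. We take $\iota=(1,1,0)$ and $A=\mathrm{diag}(\frac1p,\frac1m,I-e^{-\Lambda/m})$, so that $\frac1{2m}\le A\le\frac1p$. The submatrix $Y$ consists of the columns in $\mathcal I$. To the row of \emph{age} $l$ at time $t$, meaning the row sampled at time $t-l$, we assign the position and force
\begin{align*}
a_{t,l}=\Big(\beta_{t-l}(1-\tfrac1p)^l,\ \beta_{t-l}(1-\tfrac1m)^l,\ \zeta_l\xi_{t,l}\Big),\qquad f_{t,l}=(0,0,\omega_l\xi_{t+1,l+1}).
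\end{align*}
Both vanish when $t-l\le-m$, which accounts for the rows not yet sampled. By construction,
\begin{align}\label{eq:rows}
a_{t,0}=\beta_t\iota,\qquad a_{t+1,l+1}=(I-A)a_{t,l}+f_{t,l}.
\end{align}
The force vanishes for $l\ge p$. Since $\|\xi_{t,l+1}-\xi_{t,l}\|=O_*(1/m)$, we also have
\begin{align}\label{eq:lip}
\|f_{t,l}\|\le\frac C{Bp},\qquad\|f_{t,l+1}-f_{t,l}\|\le\frac C{Bp^2},\qquad\|\zeta_{l+1}\xi_{t,l+1}-\zeta_l\xi_{t,l}\|\le\frac C{Bp}.
\end{align}

\emph{The function values.} For real $s=t/m\le1$ and $s'=t'/m\le1$, define $\mathcal E$ by
\begin{align*}
\sum_{l<p}\omega_l\zeta_l\langle\xi_{t+1,l+1},\xi_{t',l}-\xi_{t,l}\rangle=\tfrac12\langle\tau(s),\tau(s')-\tau(s)\rangle+\mathcal E(s,s').
\end{align*}
It vanishes if $s=s'$ or $s\le1/2$. Since $\sum_l\omega_l\zeta_l=\frac12+O(1/p)$ and all shifts are at most $p/m$, its derivatives up to order two are $O_*(m^{-1/2})$. Let
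\begin{align*}
W(s)=-\tfrac14\|\tau(s)\|^2-\int_0^s\partial_2\mathcal E(v,v)\,dv.
\end{align*}
Then $W(s)=0$ for $s\le1/2$, $|W|\le CB^{-2}$, and
\begin{align}\label{eq:W}
W(s')-W(s)+\sum_l\langle f_{t,l},a_{t',l}-a_{t,l}\rangle=-\tfrac14\|\tau(s)-\tau(s')\|^2+O_*(m^{-1/2})h^2.
\end{align}

A \emph{node} at time $t\in\{-m,\dots,m\}$ is a matrix $X$ whose rows are $a_{t,0},\dots,a_{t,N-1}$ in any order. Let $F$ have the rows $f_{t,l}$ in the same order. At every node we prescribe
\begin{align}\label{eq:data}
\Phi(X)=\tfrac12\|X\|_A^2+W(t/m),\qquad\nabla\Phi(X)=AX-F,
\end{align}
with $A$ acting on each row.

\emph{The key inequality.} We claim that any two nodes $X,X'$, at times $t=ms$ and $t'=ms'$, satisfy
\begin{align}\label{eq:key}
\big(\tfrac12-m^{-1/4}\big)\|X'-X\|_A^2-\tfrac14\|Y'-Y\|_A^2+W(s')-W(s)+\langle F,X'-X\rangle\ge\tfrac8L\|F'-F\|^2.
\end{align}
The columns in $\mathcal I$ contribute a nonnegative amount to the first two terms, and we discard it. If $t,t'\le m/2$, then $W$, $F$ and $F'$ vanish and the claim holds. Assume from now on that $\max\{t,t'\}>m/2$.

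(a) \emph{The second column separates different times.} Call these columns $z$ and $z'$, and let $[x]=\min\{x_+,1/4\}$. Then $[z_n]=0$ for rows sampled at times $\le0$, and $[z_n]=1/4$ for rows sampled after time $R$. If $t,t'\ge m/4$, counting these rows gives $|\sum_n([z_n]-[z'_n])|\ge mh/4-Rh\ge mh/8$. Otherwise the same quantity is at least $(m/2-R)/4-m/16\ge cmh$. For all but $2R$ rows, $[z_n]-[z'_n]\in\{0,\pm\frac14\}$. Hence $cmh\le\sqrt{2R}\,\|z-z'\|+4\|z-z'\|^2$, and this column contributes at least $cH$ to $\|X'-X\|_A^2$.

If $\min\{t,t'\}<m/4$, then $H\ge1/4$, while all terms involving $W$, $F$ or $F'$ are $O(B^{-2}+1/(pL))$. So \eqref{eq:key} holds, and we may assume that $t,t'\ge m/4$. Let $\pi(l)$ be the age in $X'$ of the row that has age $l$ in $X$. We measure the mismatch among young rows by
\begin{align*}
\Delta_l=\frac{|\min\{l,2p\}-\min\{\pi(l),2p\}|}p,\qquad\mathcal M=\frac1p\sum_l\Delta_l^2.
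\end{align*}

(b) \emph{The first column pays for mismatch.} In both nodes, its entries equal $(1-1/p)^l$ for $l\le2p$ and are at most $(1-1/p)^{2p}$ otherwise. Corresponding entries thus differ by at least $c\Delta_l$, and the column contributes at least $c\mathcal M$.

(c) \emph{The clock columns.} Let $I_c=O_*(h^2)$ be the integral in \eqref{eq:clock}. First replace every $\zeta_l$ by $1$. For each $\lambda$, both sequences $\xi_{t,l}(\lambda)$ and $\xi_{t',l}(\lambda)$ are nonincreasing in $l$, by Lemma~\ref{le:clock}. By the rearrangement inequality, the squared $A$-distance is smallest when $\pi$ is the identity. In that case it is a Riemann sum, equal to $I_c+O_*(1/m)h^2$.

The corrections $(1-\zeta_l)\xi_{t,l}$ vanish for $l\ge p$, are $(C/p)$-Lipschitz in $l$, and are $O_*(1)$-Lipschitz in $s$. As $A=O_*(1/m)$ on these columns, the corrections of the two nodes are at squared $A$-distance $O_*(m^{-1/2})(\mathcal M+h^2)$. Apply $\|x+x'\|^2\ge(1-m^{-1/4})\|x\|^2-m^{1/4}\|x'\|^2$. The clock columns then contribute at least $I_c-O_*(m^{-1/4})(\mathcal M+h^2)$.

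(d) \emph{The force term.} Let $P(l)=\sum_{i<l}\langle f_{t,i},a_{t',i+1}-a_{t',i}\rangle$. Since $\pi$ is a permutation,
\begin{align*}
\langle F,X'\rangle-\sum_l\langle f_{t,l},a_{t',l}\rangle=\sum_l\Big\{\langle f_{t,l},a_{t',\pi(l)}-a_{t',l}\rangle-P(\pi(l))+P(l)\Big\}.
\end{align*}
A summand vanishes if $l,\pi(l)\ge p$. If $l,\pi(l)\le2p$, it is, up to sign, the sum of $\langle f_{t,l}-f_{t,i},a_{t',i+1}-a_{t',i}\rangle$ over the $i$ between $l$ and $\pi(l)$. By \eqref{eq:lip}, its size is then at most $CB^{-2}\Delta_l^2/p$. In the remaining case $\Delta_l\ge1$, and each of the three terms has size at most $CB^{-2}/p$. The total is therefore $O(B^{-2}\mathcal M)$.

Finally, \eqref{eq:lip} and the smoothness of $\tau$ give $\|F'-F\|^2=O_*(1/p)(\mathcal M+h^2)$. Combine this with (a)--(d), \eqref{eq:spike} and \eqref{eq:W}. The left side of \eqref{eq:key} exceeds the right side by at least
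\begin{align*}
c(\mathcal M+H)+\tfrac14\big(2I_c-\|\tau_c(s)-\tau_c(s')\|^2\big)-\frac{Cy^2}{B^6}-\frac{C\mathcal M}{B^2}-O_*(m^{-1/4})(\mathcal M+h^2).
\end{align*}
This is nonnegative for large $m$, by \eqref{eq:clock}, $h^2\le H$ and $B\to\infty$. The claim is proved.

\emph{Interpolation.} The data \eqref{eq:data} involve finitely many vectors of $\mathcal H$, so we may replace $\mathcal H$ by their span. Consider the induced data for $\Psi=\Phi-\frac14\|Y\|_A^2-\frac\nu2\|X\|^2$. The gradients at two nodes differ in squared norm by at most $\frac2p\|X'-X\|_A^2+2\|F'-F\|^2$. Also $\frac\nu2\|X'-X\|^2\le\frac1m\|X'-X\|_A^2$. As $\frac8{pL}+\frac1m\le m^{-1/4}$, inequality \eqref{eq:key} implies \eqref{eq:thg} for $\Psi$ with constant $L/8$.

Take an interpolant and average it over row permutations, which preserves the data. The origin is the node at time $-m$, with zero value and zero gradient. The resulting $\Phi$ is therefore a stage, and $\Phi\ge\frac14\|Y\|_A^2$ everywhere. By \eqref{eq:rows}, the recursion \eqref{eq:drive} passes through the nodes until time $m$.

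\emph{Gain and width.} We have $Y=0$ up to time $t_1=\lfloor m(1-2\sqrt\rho)\rfloor$. At time $m$, column $i\in\mathcal I$ is nonnegative and has weight at least $c2^i/m$. Its entries are at least $cB^{-3}$ in the rows with $2^i(\rho+l/m)\in[\frac54,\frac74]$, and there are at least $cm2^{-i}$ such rows. Hence $q(X_m)\ge c|\mathcal I|B^{-6}\ge cK/B^6$.

Each of the first two columns contributes at most $C$ to $\|X_{t_1}\|_A^2$, and so does the clock, by Lemma~\ref{le:clock}. Thus $\Phi(X_{t_1})\le C$. Apply \eqref{eq:gd} with $z=X_{t_1}$. Each input lands in a row that is still zero, so $\|X_t-X_{t_1}\|^2$ grows by at most $2\Phi(X_{t_1})+2$ per step. This gives $\|X_m-X_{t_1}\|^2\le C\sqrt\rho\,m$. After time $m$ the recursion is gradient descent, and \eqref{eq:gd} gives
\begin{align*}
\tfrac14q(X_{m+j})\le\Phi(X_{m+j})\le\Phi(X_{t_1})+\frac{\|X_m-X_{t_1}\|^2}{2j}\le C\qquad(j\ge\sqrt\rho\,m).
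\end{align*}
Since $K/B^6\to\infty$, the output is then below half the gain.
\end{proof}

\noindent\emph{Step 4: The chain.}
Fix an integer $n_0>\gamma/(1-\gamma)$. Put $\rho_1=m^{-b_0}$ and $\rho_{i+1}=\rho_i^{1/20}$. Stage $0$ is a relay. Stages $1,\dots,k$ repeat the following cycle: amplifiers with parameters $\rho_1,\dots,\rho_{n_0}$, then one relay. We have
\begin{align*}
\lceil5/L\rceil\le\rho_1^8m,\qquad\lceil\sqrt{\rho_i}\,m\rceil\le\rho_{i+1}^8m,\qquad\lceil\sqrt{\rho_{n_0}}\,m\rceil\le m/2,
\end{align*}
so each stage accepts an $R$-input whose $R$ is the width of its predecessor.

Time $t$ of stage $j$ corresponds to iteration $(j-1)m+t$. At iteration $0$, stage $0$ has equal positive entries and output $1/4$, and all other stages are zero. Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Let $G_j$ be the gain of stage $j$, and let $\psi_j(i)$ be the value of $\psi(q/G_j)$ on that stage at iteration $i$. Stage $0$ receives no input. At iteration $i\ge1$, stage $j+1$ receives
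\begin{align}\label{eq:input}
\psi_j\big(m\lfloor(i-1)/m\rfloor\big)-\psi_j(i-1)/\alpha.
\end{align}
By the definition of gain and width, this is an $R$-input with $R$ the width of stage $j$. It does not depend on the sampled indices, provided that they are distinct. The stages $\Phi_j$ can therefore be constructed one after another.

Let $c_1>0$ be a small absolute constant. Define scales by $s_0=1$, $\theta_j=s_j\sqrt{G_j}$ and $s_{j+1}=\alpha c_1\sqrt L\,\theta_j$. For $w=(w^0,\dots,w^k)$, put $z_{j,n}=\langle w^{j+1},E_n\rangle$ and
\begin{align}\label{eq:loss}
Q(w;x_n)=\sum_{j=0}^ks_j^2\Phi_j\Big(\frac{w^j}{s_j}\Big)+\sum_{j=0}^{k-1}\bigg[\frac L{16}z_{j,n}^2+c_1\theta_j^2\,\psi\Big(\frac{q(w^j)}{\theta_j^2}\Big)\sin\frac{\sqrt L\,z_{j,n}}{\theta_j}\bigg].
\end{align}
The gradient of $(v,z)\mapsto\psi(\|v_+\|^2)\sin z$ is Lipschitz with an absolute constant. We choose $c_1$ so that both functions $\frac14\|v\|^2+\frac1{16}z^2\pm c_1\psi(\|v_+\|^2)\sin z$ are convex. By the definition of a stage, each loss \eqref{eq:loss} is then $\nu$-strongly convex and smooth with constant $\frac L4+\frac L8+\frac L2\le L$. Its gradient vanishes at the origin, so $w^o=0$ and $\sigma=0$.

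Suppose that the first $km$ sampled indices are distinct, which has probability at least $1-(km)^2/N$. Let $\hat w_i$ be the ideal trajectory whose $j$th block is $s_j$ times the state of stage $j$, and start \eqref{eq:alg} at $w_0=\hat w_0$. In this paragraph, implied constants may depend on everything except $N$. The ideal trajectory is bounded, because the gradient steps are nonexpansive and fix the origin. By symmetry, the rows of a block that have not yet been sampled are equal, so each has norm $O(N^{-1/2})$. Up to an error $O(|z_{j,n}|)$, the gradient of the $j$th bracket in \eqref{eq:loss} at $\hat w_i$ is $c_1\sqrt L\,\theta_j\psi_j(i)E_n$, placed in block $j+1$. The error is $O(N^{-1/2})$ for a new index $n$. The average of this gradient over all $n$ is also $O(N^{-1/2})$, by the orthogonality of the $E_n$ and the Cauchy--Schwarz inequality. The first sum in \eqref{eq:loss} does not depend on $n$ and cancels from the control variate. Comparing with \eqref{eq:drive} and \eqref{eq:input}, we see that $\hat w_i$ satisfies \eqref{eq:alg} up to $O(N^{-1/2})$ per step. The update is Lipschitz in the iterate and the snapshot, so $\|\w_{km}-\hat w_{km}\|=O(N^{-1/2})$.

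It remains to multiply the gains. The ratio $\theta_{j+1}^2/\theta_j^2=\alpha^2c_1^2LG_{j+1}$ is at least $(\ln m)^{1-\gamma-o(1)}$ for an amplifier, and at least $c(\ln m)^{-\gamma}$ for a relay. Since $n_0(1-\gamma)>\gamma$ and each cycle ends with its relay, there is an $m_0(\alpha,\gamma)$ beyond which $\theta_k^2\ge4^k\theta_0^2$ for all $k$. Therefore
\begin{align*}
\|\hat w_{km}\|^2\ge\frac{4\theta_k^2}L\ge4^k\,\frac{4\theta_0^2}L=4^k\|w_0\|^2.
\end{align*}
As $\|w_0\|^2=1/L$ does not depend on $N$, the theorem follows by taking $N$ large. \qed

\subsection{Proof of Corollary~\ref{co:ic}}
Take the largest $\mu$ that is admissible in Theorem~\ref{th:main}, respectively Theorem~\ref{th:convex}, and satisfies $56(1-\alpha)^2\mu\sigma^2\le\nu\epsilon$. The steady-state term is then at most $\epsilon/2$. For the transient term, use $(1+\mu\nu m/2)^{-k}\le e^{-\mu\nu km/3}$ and, in the second case, $1+20\mu^2L^2m\le2m$. \qed

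\section{Conclusion}
We analyzed $\alpha$-SVRG with a fixed period and last-iterate snapshots. For general losses and $\mu\le1/(m\nu)$, the stable learning rates and the steady-state error are now known up to absolute constants. For convex losses and fixed $\alpha>0$, the worst-case threshold for $\mu L$ is $(\ln m)^{-1+o(1)}$. This last result is asymptotic in $m$ and uses far more than $m$ samples, so it does not predict divergence at ordinary problem sizes. Whether the logarithm is also needed when $m$ is proportional to $N$, and whether the $o(1)$ can be removed, remain open.

\end{document}
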